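\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathsf N}
\newcommand{\Hol}{\operatorname{Hol}}

\begin{document}

\title{A short proof of the holonomy theorem\\ for an emergent reflection quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian-texture limit of a partially observed CIR--OU model is a
statistical surface with boundary. Coatanhay and Dr\'emeau showed that its Amari
connections have restricted holonomy $SO(2)$ for $a=0$ and $GL^+(2,\R)$ for
$a\neq0$. Their proof uses a sixth-order expansion of the likelihood and an
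algebraic positivity certificate. We give a proof that needs neither. The model
is a mixture over a random correlation. When the mean and variance of that
correlation are taken as coordinates, the boundary scores become orthogonal
polynomials, and the texture enters a single entry of the curvature matrix,
through a logarithm. This logarithm rules out every proper reduction of the
holonomy. The same coordinates give the exact boundary Fisher curvature by hand.
Both results hold near each boundary point, and for any continuous centered
Gaussian texture of unit variance whose time average is not identically zero.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A connection on a simply connected surface can fail to have full holonomy in
only two ways: it preserves an area form, or it preserves a field of real or
complex lines. We exclude both possibilities directly for a statistical surface
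that arises when a reflection symmetry emerges from partial observation.

The Amari connections $\nabla^{(a)}$ are the standard affine structures of a
statistical model \cite{AN}. The Levi--Civita holonomy of statistical manifolds
is studied in \cite{LSTJ}, and the holonomy of dual connections in
\cite{Perrone,Yeroshkin}. The surface considered here was introduced by
Coatanhay and Dr\'emeau \cite{CD}. Its coordinates are a log-rate $\beta$ and
the invariant $\mu=\lambda^2/2\geq0$ of a signed coupling $\lambda$. Their
analysis culminates in the classification
\begin{equation}
  \Hol_0(\nabla^{(a)})=
  \begin{cases}
    SO(2),&a=0,\\
    GL^+(2,\R),&a\neq0,
  \end{cases}
  \label{eq:holonomy}
\end{equation}
which is \cite[Theorem~8.3]{CD}. The case $a=0$ rests on an exact formula for
the Fisher curvature at $\mu=0$ \cite[Theorem~8.1]{CD}. We prove both statements
in full, without using any result of that paper.

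To our knowledge, the only earlier proof of \eqref{eq:holonomy} is the original
one. It expands the density to order $\lambda^6$ and evaluates covariant
derivatives of the curvature at two control points. It then bounds a ratio of
texture integrals, and shows that certain commutator determinants do not vanish
by means of an exact factorization, a resultant and a Bernstein positivity
certificate. From that proof we keep the mixture representation, the idea of
working at the boundary, and the separation of the trace condition from the
non-solvability condition.

The certificate is replaced by two observations. First, the derivatives of the
unmixed density with respect to its correlation are orthogonal polynomials. This
is an instance of a classical property of exponential families with quadratic
variance function \cite{Morris}. Expanding a mixture in these derivatives, about
the mean $m$ of the mixing law, is the method of local mixture models
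\cite{Marriott,AM}. Second, the boundary curvature matrix is then analytic
across $m=0$, except for one entry. That entry contains a nonzero multiple of
$a\gamma$, where
\begin{equation}
  \gamma(m)=\frac3m\left(1+\frac{\chi}{\log m}\right)
  \label{eq:gamma}
\end{equation}
and $\chi\geq1$ is a constant of the texture. No analytic term can cancel
$\gamma$, so the other terms need not be computed. This settles $a\neq0,\pm1$.
For $a=\pm1$ the derivative of $\gamma$ plays the same role.

Section~\ref{sec:mixture} introduces the mean--variance coordinates.
Section~\ref{sec:boundary} describes the boundary geometry, and
Section~\ref{sec:holonomy} proves \eqref{eq:holonomy}.
Appendix~\ref{app:regularity} justifies differentiation under the integral sign.
The three remaining theorems of \cite{CD} concern the weak unfolding of the
quotient and follow from classical arguments. They are derived for completeness
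in Appendix~\ref{app:unfolding}, which is not used elsewhere.

\section{The quotient experiment as a local mixture}
\label{sec:mixture}

\subsection{The observed pair}

Let $(Z_t)_{0\leq t\leq1}$ be a centered Gaussian process with continuous paths
and $\E Z_t^2=1$. Set
\[
  M_1=\int_0^1Z_t\,dt,\qquad M_2=\int_0^1(Z_t^2-1)\,dt,\qquad V=\E M_1^2,
\]
and assume $V>0$. By Cauchy--Schwarz,
\[
  \chi:=\frac1{V^2}\int_0^1\bigl(\E[Z_tM_1]\bigr)^2\,dt\geq1.
\]
The benchmark of \cite{CD} is the case $\E[Z_sZ_t]=e^{-d|s-t|}$ with $d>0$, time
being measured in units of the sampling interval $\Delta t$.

Given $Z$, one observes at both ends of the interval a complex
Ornstein--Uhlenbeck process of unit variance and relaxation rate
$c\,e^{\lambda Z_t-\lambda^2/2}$, where $c=e^\beta\Delta t/2$. Thus the
observation $(Y_0,Y_1)$ is conditionally a circular complex Gaussian pair with
correlation
\begin{equation}
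  \varrho=e^{-cA_\lambda},\qquad
  A_\lambda=\int_0^1e^{\lambda Z_t-\lambda^2/2}\,dt.
  \label{eq:correlation}
\end{equation}
The law of $\varrho$ is even in $\lambda$, so we take $\lambda=\sqrt{2\mu}$.

The statistic $\xi=(\xi_+,\xi_-)$, with $\xi_\pm=|Y_0\pm Y_1|^2/2$, is
sufficient. Given $\varrho$, its components are independent exponential
variables with means $1\pm\varrho$. The quotient experiment is therefore the
family of densities on $(0,\infty)^2$
\begin{equation}
  p_{\beta,\mu}(\xi)=\E f_\varrho(\xi),\qquad
  f_r(\xi)=\frac1{1-r^2}\exp\left(-\frac{\xi_+}{1+r}-\frac{\xi_-}{1-r}\right),
  \label{eq:mixture}
\end{equation}
indexed by $(\beta,\mu)\in Q=\R\times[0,\infty)$.

\begin{lemma}[Regularity up to the boundary]
\label{lem:regularity}
The functions $\E\varrho$, $\E\varrho^2$ and, for each $\xi$, $p(\xi)$ are
smooth on $Q$. Let $F$ be a polynomial in $\xi$ and finitely many ratios
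$\partial^\alpha p/p$, where $\partial^\alpha$ denotes a parameter derivative,
with coefficients smooth in the parameter. Then $\int Fp\,d\xi$ is smooth and
may be differentiated under the integral sign.
\end{lemma}

The proof is in Appendix~\ref{app:regularity}. The lemma allows us to expand
every integral below by expanding its integrand at fixed $\xi$.

\subsection{Orthogonal derivatives}

For $-1<m<1$, set
\[
  P_n=\frac{\partial_m^nf_m}{n!\,f_m},\qquad
  x=\frac1{1+m},\qquad y=-\frac1{1-m}.
\]
Let $\ell_n=(-1)^nL_n$ be the Laguerre polynomials with positive leading
coefficient. They are orthonormal for the unit exponential law and satisfy
\cite[Section~5.1]{Szego}
\begin{equation}
  \sum_{n\geq0}\ell_n(X)t^n=\frac{e^{tX/(1+t)}}{1+t},\qquad
  \ell_1\ell_n=(n+1)\ell_{n+1}+2n\ell_n+n\ell_{n-1}.
  \label{eq:laguerre}
\end{equation}
The products $e_{ij}=\ell_i\bigl(\xi_+/(1+m)\bigr)\,\ell_j\bigl(\xi_-/(1-m)\bigr)$
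are thus orthonormal in $L^2(f_m)$. The ratio $f_{m+u}/f_m$ is the product of
two generating functions \eqref{eq:laguerre}, with $t=xu$ and $t=yu$. Hence
\begin{equation}
  P_n=\sum_{i+j=n}x^iy^je_{ij},\qquad
  h_n:=\|P_n\|^2=\sum_{i+j=n}x^{2i}y^{2j}>0.
  \label{eq:Pn}
\end{equation}
In particular, $P_n$ is a polynomial of degree $n$ in $\xi$, orthogonal to all
polynomials of lower degree.

A dot will denote $\partial_m$ at fixed $\xi$. It does not raise the degree in
$\xi$, so the definition of $P_n$ gives
\begin{equation}
  P_1P_n=(n+1)P_{n+1}-\dot P_n,\qquad
  \langle P_1P_n,P_{n+1}\rangle=(n+1)h_{n+1}.
  \label{eq:raising}
\end{equation}

Let $\mathcal O$ be the ring of complex-valued real-analytic functions on
$(-1,1)$. It contains $1/h_n$, the coefficients of $P_n$ and $\dot P_n$, and all
moments of $f_m$. Only $0<m<1$ occurs in the model, but we shall use the fact
that these functions continue across $m=0$.

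\subsection{Mean--variance coordinates}

From now on $m=\E\varrho$ and $v=\operatorname{Var}\varrho$. We write $O(v^k)$
for $v^k$ times a smooth function of the parameter.

\begin{proposition}[Two-jet of the quotient]
\label{prop:jet}
The pair $(m,v)$ is a smooth chart near every boundary point of $Q$. The
boundary is $v=0$, where $m=e^{-c}$. For each $\xi$,
\begin{equation}
  p=f_m\bigl[1+vP_2+v^2(\gamma P_3+3P_4)\bigr]+O(v^3),
  \label{eq:jet}
\end{equation}
with $\gamma$ as in \eqref{eq:gamma}.
\end{proposition}

\begin{proof}
By Fernique's theorem, $\|Z\|_\infty$ has all exponential moments. Hence
$A_\lambda=1+\lambda M_1+\lambda^2M_2/2+O(\lambda^3)$ in every $L^k$. With
$\rho=e^{-c}$, it follows that $m=\rho+O(\lambda^2)$ and
\[
  \varrho-m=\rho\Bigl[-c\lambda M_1
  +\frac{\lambda^2}2\bigl(c^2(M_1^2-V)-cM_2\bigr)\Bigr]+O_{L^k}(\lambda^3).
\]
Wick's formula gives $\E M_1^4=3V^2$ and $\E[M_1^2M_2]=2\chi V^2$. Therefore
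\begin{align*}
  v&=\rho^2c^2V\lambda^2+O(\lambda^3),\\
  \E(\varrho-m)^3&=3\rho^3c^3(c-\chi)V^2\lambda^4+O(\lambda^5)
    =\gamma(m)v^2+O(\lambda^5),\\
  \E(\varrho-m)^4&=3v^2+O(\lambda^5).
\end{align*}
On the boundary we have $\partial_\beta m\neq0$, $\partial_\beta v=0$ and
$\partial_\mu v>0$, so $(m,v)$ is a chart.

For fixed $\xi$, all derivatives of $r\mapsto f_r(\xi)$ are bounded on $(0,1)$.
Taylor's formula at $r=m$ then gives \eqref{eq:jet} with an error bounded by a
multiple of $\E|\varrho-m|^5$, hence of $v^{5/2}$. The error is smooth, so it is
$O(v^3)$.
\end{proof}

The texture enters \eqref{eq:jet} only through $\gamma$, and we need just one
property of this function.

\begin{lemma}[Logarithmic independence]
\label{lem:log}
If $u_0,u_1,u_2\in\mathcal O$ and $u_0+u_1\gamma+u_2\dot\gamma=0$ on an open
subinterval of $(0,1)$, then $u_0=u_1=u_2=0$.
\end{lemma}

\begin{proof}
By analyticity the relation holds on all of $(0,1)$. After multiplication by
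$m^2$ it reads
\[
  \bigl[m^2u_0+3(mu_1-u_2)\bigr]
  +\frac{3\chi(mu_1-u_2)}{\log m}-\frac{3\chi u_2}{\log^2m}=0.
\]
Number these terms $j=0,1,2$. As $m\downarrow0$, each one that is not
identically zero is asymptotic to a nonzero multiple of $m^{k_j}(\log m)^{-j}$,
with $k_j$ an integer. These orders are distinct, so all three terms vanish
identically. Since $\chi\neq0$, this gives in turn $u_2=0$, $u_1=0$ and $u_0=0$.
\end{proof}

\section{Fisher--Amari geometry at the boundary}
\label{sec:boundary}

\subsection{The connections and their Gauss equation}

Write $\partial_1=\partial_m$, $\partial_2=\partial_v$, $S_i=\partial_i\log p$
and $\langle u,w\rangle=\int uw\,p\,d\xi$. The Fisher metric and the Amari
connections are given by
\begin{equation}
  g_{ij}=\langle S_i,S_j\rangle,\qquad
  g(\nabla^{(a)}_i\partial_j,\partial_k)=\langle H^a_{ij},S_k\rangle,\qquad
  H^a_{ij}=\frac{\partial_i\partial_jp}{p}-\frac{1+a}2S_iS_j.
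  \label{eq:amari}
\end{equation}
We write $\nabla^{(a)}_i\partial_j=\Gamma_{ij}^k\partial_k$, and
$\mathsf R=[\nabla^{(a)}_1,\nabla^{(a)}_2]$ for the curvature endomorphism.

Let $\N$ be the orthogonal projection onto $\{S_1,S_2\}^\perp$. The Gauss
equation for dual connections \cite{Vos} takes the form
\begin{equation}
  g(\mathsf R\partial_j,\partial_k)
  =\langle\N H^a_{2j},\N H^{-a}_{1k}\rangle
  -\langle\N H^a_{1j},\N H^{-a}_{2k}\rangle.
  \label{eq:gauss}
\end{equation}
To check it, note that the operators $D^a_i=\partial_i+\frac{1-a}2S_i$ commute
and satisfy
\[
  D_i^aS_j=H^a_{ij},\qquad
  \partial_i\langle u,w\rangle=\langle D_i^au,w\rangle+\langle u,D_i^{-a}w\rangle.
\]
Thus $\nabla^{(a)}$ is the tangential part of $D^a$, and it is $g$-dual to
$\nabla^{(-a)}$. For a normal field $u$ we also get
$\langle D_i^au,S_k\rangle=-\langle u,H^{-a}_{ik}\rangle$. Pairing the identity
$D^a_1H^a_{2j}=D^a_2H^a_{1j}$ with $S_k$, and splitting each $H^a_{ij}$ into
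tangential and normal parts, gives \eqref{eq:gauss}.

On the boundary, \eqref{eq:jet} yields $S_1=P_1$, $S_2=P_2$ and
$g=\operatorname{diag}(h_1,h_2)$. In particular, $g$ is positive definite near
the boundary. It also yields
\begin{equation}
\begin{aligned}
  H^a_{11}&=2P_2-\tfrac{1+a}2P_1^2,\\
  H^a_{12}&=3P_3-\tfrac{1+a}2P_1P_2,\\
  H^a_{22}&=2\gamma P_3+6P_4-\tfrac{1+a}2P_2^2.
\end{aligned}
  \label{eq:H}
\end{equation}

\begin{proposition}[Boundary connection and curvature]
\label{prop:boundary}
On $v=0$, the coefficients $\Gamma_{1j}^k$ belong to $\mathcal O$, and
\begin{equation}
  \Gamma_{11}^2=1-a,\qquad \Gamma_{12}^1=-(1+a)\frac{h_2}{h_1}.
  \label{eq:boundary-connection}
\end{equation}
There is a matrix $\mathsf R_0$ with entries in $\mathcal O$ such that, in the
basis $(\partial_1,\partial_2)$,
\begin{equation}
  \mathsf R=\mathsf R_0+6a\,\frac{h_3}{h_2}\,\gamma
  \begin{pmatrix}0&0\\0&1\end{pmatrix}.
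  \label{eq:boundary-R}
\end{equation}
\end{proposition}

\begin{proof}
Apart from the term $2\gamma P_3$, the polynomials \eqref{eq:H} have
coefficients in $\mathcal O$. This proves the first assertion. Equation
\eqref{eq:boundary-connection} follows from $\langle P_1^2,P_2\rangle=2h_2$.

In \eqref{eq:gauss}, $H_{22}$ does not occur when $j=k=1$. When $j\neq k$, it is
paired with $\N H_{11}$, which has degree at most two and is therefore
orthogonal to $P_3$. When $j=k=2$, since $\N P_3=P_3$, the coefficient of
$\gamma$ is
\[
  2\langle P_3,H_{12}^{-a}-H_{12}^a\rangle=2a\langle P_3,P_1P_2\rangle=6ah_3.
  \qedhere
\]
\end{proof}

\subsection{Exact Fisher curvature}

The next result is needed only for the case $a=0$ of \eqref{eq:holonomy}.

\begin{theorem}[Boundary curvature]
\label{thm:curvature}
With $s=e^{-2c}$, the Gaussian curvature of $g$ at $\mu=0$ is
\begin{equation}
  K_F=-\frac{45s^6+534s^5+1887s^4+3172s^3+2075s^2+422s+57}
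  {4(1+s)^2(3+s)^2(1+3s)^2}.
  \label{eq:KF}
\end{equation}
It is negative and independent of the texture. It tends to $-2$ as $c\to0$ and
to $-19/12$ as $c\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:raising}, $H^0_{11}=P_2+\frac12\dot P_1$ and
$H^0_{12}=\frac32P_3+\frac12\dot P_2$. The polynomials $\N\dot P_1$ and
$\N\dot P_2$ are orthogonal to $P_3$ and $P_4$, so \eqref{eq:gauss} reduces to
\begin{equation}
  -4h_1h_2K_F=9h_3+\|\N\dot P_2\|^2+\langle\N\dot P_1,P_2^2\rangle.
  \label{eq:KF-three}
\end{equation}
Equation \eqref{eq:raising} and the recurrence in \eqref{eq:laguerre} give
\begin{align*}
  -\dot P_1&=h_1+2x^2e_{10}+2y^2e_{01},\\
  -\dot P_2&=\bigl[4x^3e_{20}+2xy(x+y)e_{11}+4y^3e_{02}\bigr]
    +\bigl[x(2x^2+y^2)e_{10}+y(x^2+2y^2)e_{01}\bigr].
\end{align*}
Put $\omega=xy(x-y)$. Lagrange's identity, applied to the first bracket with
$P_2$ and to the second with $P_1$, gives
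\[
  \|\N\dot P_2\|^2=\frac{4\omega^2(h_2+3x^2y^2)}{h_2}
  +\frac{\omega^2(h_1+2xy)}{h_1}.
\]
Next, $-\N\dot P_1=h_1+2\omega(ye_{10}-xe_{01})/h_1$. The recurrence gives
$\langle e_{10},P_2^2\rangle=4x^4+2x^2y^2$, and symmetrically for $e_{01}$.
Hence
\[
  \langle\N\dot P_1,P_2^2\rangle=-h_1h_2-\frac{4\omega^2(2h_1+xy)}{h_1}.
\]
Since $h_3=h_1(h_2-x^2y^2)$, equation \eqref{eq:KF-three} becomes
\[
  -4K_F=8-\frac{9x^2y^2}{h_2}
  +\frac{\omega^2}{h_1h_2}\left(\frac{12x^2y^2}{h_2}-\frac{2xy}{h_1}-3\right).
\]
This is homogeneous of degree zero in $(x,y)$, so we may replace $(x,y)$ by
$(1-m,-1-m)$. As $s=m^2$, this amounts to setting
\[
  xy=s-1,\qquad \omega^2=4(1-s)^2,\qquad h_1=2(1+s),\qquad h_2=(3+s)(1+3s).
\]
Reduction to a common denominator gives \eqref{eq:KF}, from which the remaining
assertions are read off.
\end{proof}

\section{Parallel line fields and restricted holonomy}
\label{sec:holonomy}

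Fix any boundary point. Choose a coordinate neighbourhood $I\times[0,v_0)$ of it
on which $g$ is positive definite, with $I$ an open interval, and let
$U=I\times(0,v_0)$.

\subsection{Absence of parallel lines}

\begin{proposition}[Irreducibility]
\label{prop:no-line}
For $a\neq0$, no complex line subbundle of $TU\otimes\mathbb C$ is parallel for
$\nabla^{(a)}$.
\end{proposition}

\begin{proof}
Suppose that $L$ is such a subbundle. The connection is smooth up to $v=0$, so
transport along the lines $m=\mathrm{const}$ extends $L$ smoothly to the
boundary. The extension is parallel by continuity.

\medskip\noindent\emph{Step 1: reduction to $a=-1$.}
Along the boundary, $L$ is spanned by a nonzero solution $X=(X^1,X^2)$ of
$\dot X^k=-\Gamma_{1j}^kX^j$. This linear system has coefficients in
$\mathcal O$, so $X^1$ and $X^2$ extend to elements of $\mathcal O$. Curvature
preserves a parallel subbundle. Hence, by \eqref{eq:boundary-R},
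\[
  0=\det(X,\mathsf RX)=\det(X,\mathsf R_0X)+6a\,\frac{h_3}{h_2}\,X^1X^2\,\gamma
  \qquad\text{on }I.
\]
Lemma~\ref{lem:log} gives $X^1X^2=0$, so one of these two analytic functions
vanishes identically. By \eqref{eq:boundary-connection}, either $X^1=0$ and
$a=-1$, or $X^2=0$ and $a=1$.

In the second case, replace $L$ by its orthogonal line for the complex-bilinear
extension of $g$. By duality this line is parallel for $\nabla^{(-1)}$, and it
is spanned by $\partial_2$ on the boundary. Only the first case therefore
remains.

\medskip\noindent\emph{Step 2: the mixture connection near the boundary.}
For $a=-1$, definition \eqref{eq:amari} reads
\begin{equation}
  \Gamma_{i2}^1=g^{11}\int(S_1-\theta S_2)\,\partial_i\partial_2p\,d\xi,
  \qquad \theta=\frac{g_{12}}{g_{22}}.
  \label{eq:mixture-Gamma}
\end{equation}
If $q(\xi)$ is a fixed polynomial of degree at most two, then
$\hat q(r)=\int qf_r\,d\xi$ is a polynomial of degree at most two in $r$. Thus
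$\int qp\,d\xi=\hat q(m)+\frac12\hat q''v$ with $\hat q''$ constant, and
\begin{equation}
  \int q\,\partial_i\partial_2p\,d\xi=0\qquad(i=1,2)
  \label{eq:annihilation}
\end{equation}
throughout the chart.

Set $W=\gamma P_3+3P_4-P_2^2/2$. By \eqref{eq:jet},
\[
  S_1=P_1+v\dot P_2+v^2\dot W+O(v^3),\qquad S_2=P_2+2vW+O(v^2).
\]
Orthogonality gives
$g_{12}=\int S_1\partial_2p\,d\xi=v\langle\dot P_2,P_2\rangle+O(v^2)$, so
$\theta=\kappa v+O(v^2)$ with $\kappa\in\mathcal O$. Consequently,
\[
  S_1-\theta S_2=\bigl(P_1+v\dot P_2-\theta P_2\bigr)
  +v^2(\dot W-2\kappa W)+O(v^3).
\]
The first bracket has degree at most two, and \eqref{eq:annihilation} removes it
from \eqref{eq:mixture-Gamma}. Since $\partial_1\partial_2p=3f_mP_3$ on the
boundary, we obtain
\begin{equation}
  \Gamma_{22}^1=O(v^2),\qquad
  \Gamma_{12}^1=\frac{3v^2}{h_1}\langle P_3,\dot W-2\kappa W\rangle+O(v^3).
  \label{eq:Gamma-orders}
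\end{equation}
The inner product has the form $h_3\dot\gamma+u_1\gamma+u_0$ with
$u_0,u_1\in\mathcal O$. By Lemma~\ref{lem:log}, it does not vanish identically
on $I$.

\medskip\noindent\emph{Step 3: contradiction.}
Near the boundary, $L$ is spanned by $\partial_2+w\partial_1$, where $w$ is
smooth and $w(m,0)=0$. Parallelism means that
\[
  \partial_iw+\Gamma_{i2}^1
  =w\bigl(\Gamma_{i2}^2-\Gamma_{i1}^1+w\Gamma_{i1}^2\bigr),\qquad i=1,2.
\]
Since $\Gamma^1_{22}=O(v^2)$, the equation for $i=2$ gives $w=O(v^3)$. The
equation for $i=1$ then gives $\Gamma_{12}^1=O(v^3)$, which contradicts Step~2.
\end{proof}

\subsection{The classification}

\begin{theorem}[Restricted holonomy of the Amari family]
\label{thm:holonomy}
The classification \eqref{eq:holonomy} holds on $U$, and on every connected open
subset of $\{\mu>0\}$ that contains $U$ and on which $g$ is positive definite.
In particular, for every $d>0$ it holds on the regular component of the CIR--OU
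quotient adjacent to $\mu=0$.
\end{theorem}

\begin{proof}
Enlarging the domain can only enlarge the restricted holonomy. This group always
lies in $GL^+(2,\R)$, and in $SO(2)$ when $a=0$. It therefore suffices to treat
$U$. Since $U$ is simply connected, its holonomy group equals its restricted
holonomy group, which is a connected Lie subgroup of $GL^+(2,\R)$
\cite[Chapter~II, Theorem~4.2]{KN}. Let $\mathfrak h$ be its Lie algebra.

For $a=0$, Theorem~\ref{thm:curvature} and continuity show that $U$ is not flat.
The group is thus a nontrivial connected subgroup of $SO(2)$, and so equals
$SO(2)$.

Let $a\neq0$. If $\mathfrak h$ were solvable, Lie's theorem would give an
invariant line in $\mathbb C^2$, and its parallel transports would contradict
Proposition~\ref{prop:no-line}. Hence
$[\mathfrak h,\mathfrak h]\subset\mathfrak{sl}(2,\R)$ is not solvable. Lie
algebras of dimension at most two are solvable, so
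$\mathfrak h\supset\mathfrak{sl}(2,\R)$.

If equality held, $U$ would carry a parallel area form. Then
$\operatorname{tr}\mathsf R$ would vanish on $U$, and by continuity on
$I\times\{0\}$. By \eqref{eq:boundary-R} this means
$\operatorname{tr}\mathsf R_0+6a(h_3/h_2)\gamma=0$, which Lemma~\ref{lem:log}
forbids. Thus $\mathfrak h=\mathfrak{gl}(2,\R)$, and the group is $GL^+(2,\R)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The density to order $\lambda^4$ already determines the holonomy of the
quotient. At that order the texture appears only in the third central moment
$\gamma v^2$ of the random correlation. Orthogonality removes this moment from
the Fisher curvature, which explains why that curvature does not depend on the
texture. For $a\neq0$ it survives, and its logarithm obstructs parallel area
forms and parallel lines. The values $a=\pm1$ need a second step because they
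are exactly those for which the tangent or the normal line is parallel along the
boundary.

\appendix

\section{Regularity of the mixture}
\label{app:regularity}

\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
\emph{Parameter derivatives.}
Write
\[
  B=\log(cA_\lambda)=\log c-\mu+\psi(\sqrt{2\mu}\,Z),\qquad
  \psi(z)=\log\int_0^1e^{z(t)}\,dt.
\]
The Fr\'echet derivatives of $\psi$ on $C[0,1]$ are joint cumulants under the
probability measure proportional to $e^{z(t)}dt$. Each derivative of order at
least one is therefore bounded uniformly in $z$.

Let $Z'$ be an independent copy of $Z$, and let $\Psi:C[0,1]\to\R$ have bounded
derivatives of all orders. For $\delta>0$, the process $\sqrt{2(\mu+\delta)}\,Z$
has the law of $\sqrt{2\mu}\,Z+\sqrt{2\delta}\,Z'$. Taylor's formula then gives
the usual Gaussian heat equation
\[
  \partial_\mu\E\Psi(\sqrt{2\mu}\,Z)=\E\,\Psi''(\sqrt{2\mu}\,Z)[Z',Z'],
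  \qquad\mu\geq0.
\]
Let $u:\R\to\R$ be bounded together with all its derivatives. Iterating the heat
equation and using the chain rule, we find that $\E u(B)$ is smooth on $Q$ and
\begin{equation}
  |\partial^\alpha\E u(B)|\leq C_\alpha\sum_{j\leq2|\alpha|}\E|u^{(j)}(B)|.
  \label{eq:heat-bound}
\end{equation}
The choice $u(b)=\exp(-ke^b)$ covers $\E\varrho^k$.

\emph{The density.}
Put $t=e^b$, $r=e^{-t}$, $\phi_b=f_r$, $X_\pm=\xi_\pm/(1\pm r)$ and
$T_b=1+X_++X_-$. The functions
\[
  \sigma_\pm=\partial_b\log(1\pm r)=\mp\frac{t}{e^t\pm1}
\]
are bounded together with all their $b$-derivatives. We have
$\partial_bX_\pm=-\sigma_\pm X_\pm$ and
$\partial_b\log\phi_b=\sum_\pm\sigma_\pm(X_\pm-1)$. By induction,
$|\partial_b^j\phi_b|\leq C_jT_b^j\phi_b$. For fixed $\xi$ the right-hand side
is bounded in $b$, because $\phi_b=X_+X_-e^{-X_+-X_-}/(\xi_+\xi_-)$. Hence
$p=\E\phi_B$ is smooth, and \eqref{eq:heat-bound} gives
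\[
  |\partial^\alpha p|\leq C_\alpha'\,\E\bigl[T_B^{2|\alpha|}\phi_B\bigr].
\]

\emph{The integrals.}
We also have $\xi_\pm\leq2T_B$. H\"older's inequality for the probability
measure $(\phi_B/p)\,d\mathbb P$ now gives $|Fp|\leq C\,\E[T_B^k\phi_B]$ for
some $k$, locally uniformly in the parameter. For each $\xi$ this majorant is
continuous in the parameter. Its integral over $\xi$ is a finite constant,
because $X_\pm$ are independent unit exponentials under $\phi_b\,d\xi$. By the
generalized dominated convergence theorem, $Fp$ depends continuously on the
parameter in $L^1(d\xi)$. Finally, $\partial_i(Fp)=\widetilde Fp$ with
$\widetilde F$ of the same form as $F$. The fundamental theorem of calculus and
Fubini's theorem give differentiation under the integral sign, to every order.
\end{proof}

\section{The weak unfolding}
\label{app:unfolding}

This appendix derives Theorems~4.1, 5.1 and~6.1 of \cite{CD}. No novelty is
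claimed: as in \cite{CD}, the tools are Taylor's formula and Le Cam's expansion
of the log-likelihood \cite{LeCamYang}.

\subsection{The Hellinger normal form}

Let $\Phi(\varepsilon,\lambda)$ be a $C^2$ map into $L^2$ with $\Phi(0,\cdot)$
even. Then $\partial_\lambda\Phi(0,0)=0$, so
\[
  \Phi(\varepsilon,\lambda)-\Phi(\varepsilon,0)
  -\varepsilon\lambda\,\partial^2_{\varepsilon\lambda}\Phi(0,0)
  -\frac{\lambda^2}2\,\partial^2_{\lambda\lambda}\Phi(0,0)
\]
vanishes at $\lambda=0$ and has $\lambda$-derivative
$o(|\varepsilon|+|\lambda|)$. It is therefore
$o(|\varepsilon\lambda|+\lambda^2)$.

\subsection{The independent and predictive limits}

Let $(V_{nk})_{k\leq n}$ be square-integrable martingale differences in $\R^2$;
in the presence of a nuisance parameter they stand for the efficient jets. Write
$\E_{k-1}$ for conditional expectation given the past. Assume the conditional
Lindeberg condition, and that $n^{-1}\sum_k\E_{k-1}[V_{nk}V_{nk}^\top]$ tends in
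probability to a constant matrix $G$. Then
$n^{-1/2}\sum_kV_{nk}\Rightarrow\Delta\sim N(0,G)$, while
$n^{-1}\sum_kV_{nk}V_{nk}^\top\to G$ and $n^{-1/2}\max_k|V_{nk}|\to0$ in
probability \cite[Theorem~2.23 and Corollary~3.1]{HallHeyde}.

Let $\mathcal H$ be $\R$, or $W^{1,2}(K)$ for a compact interval $K$. Let
$b_n\to b$ in $\mathcal H^2$, and set $w_{nk}=n^{-1/2}b_n^\top V_{nk}+r_{nk}$,
where $r_{nk}$ is adapted and $\sum_k\E\|r_{nk}\|_{\mathcal H}^2\to0$. By
orthogonality, $\sum_k(r_{nk}-\E_{k-1}r_{nk})\to0$ in mean square in
$\mathcal H$. The norm of $\mathcal H$ controls the supremum norm, so
$\max_k|w_{nk}|\to0$ and $\sum_kw_{nk}^2\to b^\top Gb$ uniformly in probability.
From $\log(1+w)=w-w^2/2+O(|w|^3)$ we conclude that, in the supremum norm,
\begin{equation}
  \sum_k\bigl[\log(1+w_{nk})-\E_{k-1}w_{nk}\bigr]
  \ \Longrightarrow\ b^\top\Delta-\tfrac12b^\top Gb.
  \label{eq:LAN}
\end{equation}

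In the predictive theorem, $1+w_{nk}$ is the conditional density ratio and
$b(\zeta)=\tau(\zeta,\zeta^2/2)^\top$. Here $\E_{k-1}w_{nk}=0$, so
\eqref{eq:LAN} is the parabolic Gaussian limit of the log-likelihood in $C(K)$.

In the independent theorem, $1+w_{nk}$ is the square root of the density ratio
and $b=u/2$, where
$u=\lim\sqrt n\,(\varepsilon_n\lambda_n,\lambda_n^2/2)^\top$. The normalization
$\E(1+w_{n1})^2=1$ gives
$n\E w_{n1}=-\frac n2\E w_{n1}^2\to-\frac18u^\top Gu$. Hence the log-likelihood
$2\sum_k\log(1+w_{nk})$ converges in law to $u^\top\Delta-\frac12u^\top Gu$.

\end{document}
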